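# The Cost of Delay in Curing Epidemics

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller with a limited curing budget must remove an epidemic from a known graph on $N$ nodes. If it sees the state exactly and at once, a budget of order CutWidth $+\ln N$ is enough on graphs of bounded degree. We determine what it costs to receive the same exact results $D$ time units late. On the complete binary tree, when $D\to\infty$ and $D=o(\sqrt{\ln N})$, the budget needed for curing in polynomial expected time is $2^{(c+o(1))D}\ln N$, where $c=4.311\ldots$ is the height constant of random binary search trees. Lowering the exponent by any fixed amount forces every strategy to take time $\exp(N^{1-o(1)})$, while raising it permits linear time. We obtain the sharp worst-case exponent for every maximum degree of at least three. The lower bound also covers noise. For Gaussian signals of information rate $\kappa\to0$, with $\ln(1/\kappa)=o(\sqrt{\ln N})$, the binary tree needs budget above $\kappa^{-3.6}\ln N$. This improves the exponent $1$ of Hoffmann and Caramanis.

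## 1 Introduction

A diagnostic test can fall short in two ways: it can be wrong, and it can be late. Either defect forces whoever is fighting an epidemic, in a population or a computer network, to spend resources on nodes that may be healthy.

Hoffmann and Caramanis [6] began the study of this cost for epidemics on graphs. They proved a lower bound on the budget needed to cure a binary tree from noisy signals, and concluded that tests must be both accurate and immediate. Their model has no reporting delay, however, and their bound grows only about linearly in the inverse information rate.

In this paper we treat delay and noise together. We prove a lower bound that depends on them through a single quantity, and show that its exponent is optimal for exact tests.

One might expect the price of a delay $D$ to be the growth of an unattended outbreak, which is $e^D$ on the binary tree. The true price is $e^{2.988\ldots D}$. It is set by the fastest chains of transmission, and equals the number of nodes that those chains could have reached. In particular, stale results are far more expensive than infrequent ones.

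### 1.1 Related work and background

**Definition 1.** The *cut* of a set of nodes is the number of edges leaving it. The *CutWidth* $W$ of a graph is the minimum, over orderings of the nodes, of the largest cut of an initial segment.

Complete trees of fixed degree have $W=\Theta(\ln N)$ [9]. Under complete information and maximum degree $\Delta$, Drakopoulos, Ozdaglar and Tsitsiklis [4] cure any large graph in expected time $O(N/r)$ with budget $r\ge\max(4W,16\Delta\log_2N)$. They give exponential lower bounds when $W$ is linear in $N$ [5]. Efficiently computable policies appear in [12].

The closest work is [6]. For polylogarithmic $r$ and information rate $\kappa=O(\ln N\sqrt{\ln r}/r)$, it gives a curing time of $\exp(\Omega(\ln^2N))$ on the binary tree. It also cures the tree without any information, using budget $O(e^{4/s}N^s)$ for any $s>0$. We borrow two of its ideas: a cycle of reinfections passing near the root, and a buffer of treated nodes along the curing front.

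Sridhar, Routtenberg and Poor [11] locate an uncontrolled cascade from noisy tests and enclose it in a ball of linearly growing radius. Meister and Kleinberg [10] study a contact tracer who starts behind a contagion on a tree. Larremore et al. [8] compare the sensitivity, frequency and turnaround of tests in screening models. These works do not give a curing budget as a function of delay.

The speed of the fastest chain comes from the first-birth problem for branching processes [2, 7], which Devroye [3] applied to binary search trees. We use the embedded Galton–Watson process from that theory. Bounding a likelihood ratio by the overlap of two independent random sets is also a known method; see [1].

## 2 Model and main contributions

### 2.1 Spreading and curing

Time is continuous, $I_t$ is the set of infected nodes, and initially every node is infected. An infected node infects each healthy neighbor at rate $1$. A *strategy* chooses rates $r_t(v)\ge0$ with $\sum_v r_t(v)\le r$, and an infected node $v$ is cured at rate $r_t(v)$. The *curing time* is the first time at which $I_t=\emptyset$.

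We use the usual graphical construction. Each directed edge carries a rate-one Poisson process of *arrows*, and an arrow infects its head if its tail is infected. *Doses* arrive at the rings of an independent Poisson clock of rate $r$. A dose at time $t$ goes to $v$ with probability $r_t(v)/r$, and leaves $v$ healthy.

### 2.2 Late and noisy information

Node $v$ emits the signal
$$Y_v(t)=\sqrt{2\kappa}\int_0^t\mathbf 1[v\in I_s]\,ds+B_v(t),$$
where the $B_v$ are independent standard Brownian motions. Thus $\kappa$ is the Kullback–Leibler divergence per unit time. This is the diffusion limit of the flags in [6], in which the false-flag probability $q\in(0,1)$ is fixed and $\mathcal D(p\|q)/\tau\to\kappa$ as the time step $\tau$ tends to zero. We write $\kappa=\infty$ for *exact tests*, where the signal is $I_t$ itself.

With *delay* $D$, the rates at time $t$ may depend only on the signals up to time $t-D$ and on private randomness.

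For an integer $b\ge2$ we use the following quantities.

| Symbol | Definition | Value for $b=2$ |
|---|---|---|
| $c_b$ | the root of $c\ln(eb/c)=1$ with $c>b$ | $4.311\ldots$ |
| $\gamma$ | $c_b\ln b$ | $2.988\ldots$ |
| $\beta$ | $2(\sqrt b-1)$ | $0.828\ldots$ |

**Definition 2.** The *horizon* of the tests is $L=D+\beta^{-1}\max\{0,\ln(1/\kappa)\}$.

### 2.3 Main contributions

**Theorem 1 (An impossibility result).** *Fix $b\ge2$ and $\varepsilon\in(0,1)$. There are $a,L_0,N_0>0$ with the following property. On the complete $b$-ary tree with $N\ge N_0$ nodes, if*
$$L_0\le L\le a\sqrt{\ln N}\qquad\text{and}\qquad r\le e^{(\gamma-\varepsilon)L}\ln N,$$
*then every strategy has expected curing time at least $\exp(N^{1-\varepsilon})$.*

For exact tests the exponent cannot be raised, on this graph or on any other of the same maximum degree.

**Theorem 2.** *Fix $b\ge2$ and $\varepsilon>0$. There is a constant $C$ such that, with exact tests and any delay $D\ge0$, every graph with $N\ge2$ nodes, maximum degree at most $b+1$ and CutWidth $W$ can be cured in expected time $2N+C(D+1)\ln N$ with budget*
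$$C\left(e^{\varepsilon D}\,W+e^{(\gamma+\varepsilon)D}\ln N\right).$$

For comparison, we also consider tests that are infrequent but immediate.

**Theorem 3.** *Fix $b\ge2$ and $\varepsilon>0$. Suppose that $I_t$ is revealed exactly and immediately at the times $0,P,2P,\dots$, and that nothing is observed in between. If $P$ exceeds a constant depending on $b$ and $\varepsilon$, the complete $b$-ary tree can be cured in expected time $O(N+P\ln N)$ with budget $O(e^{(b-1+\varepsilon)P}\ln N)$.*

**Interpreting the results.** Consider the binary tree.

*Delay alone.* For $D\to\infty$ with $D=o(\sqrt{\ln N})$, the threshold budget is $e^{(\gamma+o(1))D}\ln N=2^{(4.311\ldots+o(1))D}\ln N$. Moreover, with exact tests, a constant multiple of the CutWidth allows polynomial curing if and only if $D$ stays bounded. (Delays beyond the range of Theorem 1 are covered, since a longer delay cannot help.)

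*Delay against frequency.* For large $D$ in the range of Theorem 1, one immediate snapshot every $2.9D$ time units needs a smaller budget than continuous testing with turnaround $D$.

*Noise.* With $D=0$, Theorem 1 rules out the budget $\kappa^{-\gamma/\beta+o(1)}\ln N$, where $\gamma/\beta=3.607\ldots$. This exceeds the bound of [6] once $\kappa\le(\ln\ln N)^{-1/5}$. It also raises the curing time from $\exp(\Omega(\ln^2N))$ to $\exp(N^{1-\varepsilon})$. For constant $\kappa$ we do not obtain the factor $\sqrt{\ln r}$ stated in [6], and we do not claim that $3.607\ldots$ is optimal.

Theorem 1 is proved in Section 4, and Theorems 2 and 3 in Appendices B and C.

## 3 Proof sketch

**Step 1 (Section 4.2).** We condition on a rare event that starts about $\ln N/L^2$ outbreaks at random places. Each outbreak contains many *runners*, which are lineages that descend at almost the maximal speed $c_b$.

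**Step 2 (Section 4.3).** During the last $L$ time units, a runner has made about $c_bL$ turns. The signals say almost nothing about these turns. The last $D$ time units are unreported, and the spread over the remaining $L-D$ is too diffuse to detect. A runner could therefore be at any of about $e^{\gamma L}$ nodes, and most runners are never hit.

**Step 3 (Section 4.4).** The surviving runners outnumber the doses, and they reinfect $N^{1-o(1)}$ nodes.

**Step 4 (Sections 4.5 and 4.6).** While many nodes are infected, this sequence of events has probability at least $N^{-\varepsilon/2}$ in each short interval. Curing those nodes takes $N^{1-o(1)}$ intervals, so reinfection almost always comes first.

## 4 Proof of the lower bound

### 4.1 Parameters

Let $n$ be the height of the tree. Constants $C$, and those in $O(\cdot)$, depend only on $b$ and $\varepsilon$. We choose $a\le1$ in Section 4.6, and then take $L_0$ and $N_0$ large. Extra budget can be left unused, so we assume $r=e^{(\gamma-\varepsilon)L}\ln N$.

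Choose $c\in(b,c_b)$ and $\sigma\in(0,1/2)$ with $(1-2\sigma)c\ln b\ge\gamma-\varepsilon/4$. Let $\Gamma_k$ be a sum of $k$ independent mean-one exponentials. Cramér's theorem gives
$$b^k\,\mathbb P(\Gamma_k\le k/c)=\exp\big(k(\ln(eb/c)-1/c)+o(k)\big).$$
The coefficient of $k$ is positive, so we can fix $k$ with $\mu:=b^k\,\mathbb P(\Gamma_k\le k/c)\ge2$. Set
$$\ell=\lceil(1-2\sigma)cL\rceil,\qquad g=\lceil\ell\log_2b\rceil,\qquad m=gk,\qquad T=1+m/c.$$
These are all $O(L)$, and $\mu^g\ge b^\ell\ge e^{(\gamma-\varepsilon/4)L}$.

Let $x\ge1$ be the largest power of $b$ not exceeding $a^2\ln N/L^2$, and let $\delta=x/r\le1$. Since $r/x\le e^{(\gamma-\varepsilon)L}bL^2/a^2$, for large $L$ we have
$$r/x\le b^\ell e^{-\varepsilon L/2},\qquad \ln(1/\delta)\le\gamma L.\tag{1}$$

Finally, put $t_{\rm fill}=2\ln(8\cdot4^nN)=O(n)$. Let $d_1$ be the least integer with $b^{d_1}\ge8rt_{\rm fill}$, and set
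$$d_2=\log_bx,\qquad H=n-d_1-d_2-\ell-m,\qquad M=b^H.$$
Then $n-H=O(L+\ln n)$, $M=N^{1-o(1)}$ and $r=N^{o(1)}$.

The statements below hold for every strategy, even one that knows the starting state. They can therefore be applied at a stopping time, conditionally on the entire past.

We write $U$ for the dose clock, the randomness used to assign doses, and the private randomness of the strategy. The destination of a dose at time $t$ is a function of $U$ and the signals up to time $t-D$.

### 4.2 Some lineages outrun the tests

**Definition 3.** A state is a *launch position* if it contains $x$ infected nodes $u_1,\dots,u_x$ of height $\ell+m+H$ whose strict descendants are all healthy. These nodes are the *bases*.

Sections 4.2–4.4 assume a launch position at time $0$. Put $T_{u_i}=0$. For a strict descendant $w$ of a base, let $T_w$ be the time of the first arrow from its parent to $w$ after $T_{\text{parent}(w)}$. The *passage times* $T_w-T_{\text{parent}(w)}$ are independent mean-one exponentials. No node in the subtree of $w$ is infected before $T_w$.

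Independently of everything else, choose uniform nodes $\xi_i$ lying $\ell$ levels below $u_i$. Let $E$ be the event that no dose arrives in $[0,\delta]$ and that every edge between $u_i$ and $\xi_i$ has passage time at most $\delta/\ell$, for all $i$. By (1),
$$\mathbb P(E)\ge e^{-x}(\delta/2\ell)^{x\ell}\ge e^{-CxL^2}.\tag{2}$$
We work under $\mathbb Q=\mathbb P(\cdot\mid E)$. The $\xi_i$ remain independent and uniform, and the passage times below them keep their law.

**Definition 4.** Let $w$ lie $m$ levels below some $\xi_i$. Split the path from $\xi_i$ to $w$ into $g$ *legs* of $k$ edges each. We call $w$ a *runner* if each leg has total passage time at most $k/c$.

Write $u_i=w_0,\dots,w_{\ell+m}=w$ for the path from the base, and $t_j=T_{w_j}$. The runner is *caught at step $j$* if $w_j$ receives a dose during $[t_j,t_{j+1}]$.

A runner can be caught only at the steps $\ell\le j<\ell+m$. If it is not caught, it is infected at time $T_w\le T$.

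The number $Z_i$ of runners below $u_i$ is generation $g$ of a Galton–Watson process with bounded offspring and mean $\mu>1$. Hence
$$\mathbb E_{\mathbb Q}Z_i=\mu^g,\qquad \mathbb E_{\mathbb Q}Z_i^2\le C\mu^{2g}.\tag{3}$$
Any $\ell+1$ consecutive edges meet at most $(\ell+1)/k+2$ legs. So for large $L$, every runner satisfies
$$t_{j+1}-t_{j-\ell}\le1+(\ell+1+2k)/c\le(1-\sigma)L.\tag{4}$$

### 4.3 The signals do not locate a runner

Fix a base $u_i$. Fix the nodes $\xi_{i'}$ for $i'\ne i$, together with the passage times leading to them. Fix also times $t_1<\dots<t_{\ell+m}$ that are possible for a runner.

For a node $w$ lying $\ell+m$ levels below $u_i$, let $\mathbb Q_w$ be $\mathbb Q$ conditioned on these data, on $\xi_i=w_\ell$, and on $T_{w_j}=t_j$ for all $j$. Under $\mathbb Q_w$ the arrow processes are independent and Poisson, apart from *prescriptions*. The edge $w_{j-1}\to w_j$ has exactly one arrow in $(t_{j-1},t_j]$, at time $t_j$. The paths to the other $\xi_{i'}$ are prescribed in the same way.

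Fix $\ell\le j<\ell+m$, and put $v=w_{j-\ell}$ and $t^*=t_{j+1}-D$. Let $\mathbb Q^v$ be the same model, except that strict descendants of $v$ can never be infected. They still emit noise and may receive doses. This law depends on $w$ only through $v$.

**Lemma 1.** *For large $L$, every event $A$ determined by $U$ and the signals up to time $t^*$ satisfies $\mathbb Q_w(A)\le2\,\mathbb Q^v(A)^{1/2}$.*

*Proof.* Let $s=t^*-t_{j-\ell}$. If $s\le0$, the two models agree up to time $t^*$ and there is nothing to prove. Otherwise (4) gives $0<s\le(1-\sigma)L-D$. This forces $\kappa<1$ and
$$\kappa e^{\beta s}\le e^{-\beta\sigma L}.\tag{5}$$

*Separating the extra infections.* Run $\mathbb Q^v$, with arrows $\omega$, noise $B$ and infected set $J_t$. Let $\omega'$ be an independent family of arrows, Poisson except for the prescriptions below $v$.

Define an epidemic $I_t$ on the whole tree, with the same initial state and the same doses. It reads an arrow from $\omega$ if the tail is in $J_{t-}$ and the head is not a strict descendant of $v$. It reads every other arrow from $\omega'$. Then $J_t\subseteq I_t$, and $K_t=I_t\setminus J_t$ is empty up to time $t_{j-\ell}$.

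Switching predictably between independent Poisson processes gives a Poisson process. The prescriptions that are not below $v$ are also respected. Each of them either ends by time $t_{j-\ell}$, or concerns a path to another $\xi_{i'}$, where the tail is in $J$ throughout the prescribed interval. So $I_t$ follows the infection dynamics of $\mathbb Q_w$.

Let $S=\{w_{j-\ell},\dots,w_{j+1}\}$. Let $\mathcal C'$ be the set of nodes reachable from $S$ along arrows of $\omega'$ taken in time order during $[t_{j-\ell},t^*]$. A node enters $K_t$ only through an arrow of $\omega'$ whose tail is $v$ or lies in $K_{t-}$. Hence $K_t\subseteq\mathcal C'$ for $t\le t^*$.

Before $t^*$, only edges within $S$ are prescribed in $\omega'$. Thus $\mathcal C'$ is the ball of radius $s$ around $S$ for independent exponential edge lengths.

*Changing the measure.* Put
$$\Lambda(\omega')=\exp\Big(\sqrt{2\kappa}\sum_u\int_0^{t^*}\mathbf 1[u\in K_t]\,dB_u(t)-\kappa\int_0^{t^*}|K_t|\,dt\Big).$$
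By Girsanov's theorem, weighting by $\Lambda$ changes the drift of the signals from $\sqrt{2\kappa}\,\mathbf 1_{J_t}$ to $\sqrt{2\kappa}\,\mathbf 1_{I_t}$, and the new noise is independent of $(U,\omega,\omega')$. The controlled process is determined, dose by dose, by its arrows, its noise and $U$. So the weighted law of $U$ and the signals up to $t^*$ is their law under $\mathbb Q_w$.

Before weighting, $A$ does not involve $\omega'$. Therefore $\mathbb Q_w(A)=\mathbb E[\mathbf 1_A\bar\Lambda]$, where $\bar\Lambda$ is the average of $\Lambda$ over $\omega'$.

*Bounding the second moment.* Take an independent copy $\omega''$ of $\omega'$, with corresponding sets $K''_t\subseteq\mathcal C''$. Then
$$\Lambda(\omega')\Lambda(\omega'')=\mathcal E\cdot\exp\Big(2\kappa\int_0^{t^*}|K_t\cap K_t''|\,dt\Big),$$
where $\mathcal E$ is the stochastic exponential with integrand $\sqrt{2\kappa}(\mathbf 1_{K_t}+\mathbf 1_{K''_t})$. Given $\omega'$ and $\omega''$, it has mean one. Hence
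$$\mathbb E\bar\Lambda^2\le\mathbb E\exp\big(2\kappa s\,|\mathcal C'\cap\mathcal C''|\big).$$

A node of $\mathcal C'\cap\mathcal C''$ lies within distance $2s$ of $S$ when the two lengths of each edge are added. Apply Lemma 6(ii) of Appendix A with $t=2s$ and $\eta=2\kappa se^{\beta s}$. By (5), $\eta\le2Le^{-\beta\sigma L}$, so for large $L$,
$$\mathbb E\bar\Lambda^2\le\exp\big(2(b+1)(\ell+2)\eta\big)\le4.$$
The Cauchy–Schwarz inequality completes the proof. ∎

We now show that the strategy cannot make up for this ignorance by spreading its doses.

**Lemma 2.** *For large $L$, the expected number of caught runners under $\mathbb Q$ is at most $x\mu^g/8$.*

*Proof.* Let $\Theta=b^\ell e^{-\varepsilon L/4}$. Call a base *light* if its subtree receives at most $\Theta$ doses during $[0,T]$, and *heavy* otherwise.

Fix the data above, a step $j$ and a node $v$. For $y$ lying $\ell$ levels below $v$, let $A_y$ be the event that one of the first $\lfloor\Theta\rfloor$ doses given to the subtree of $u_i$ goes to $y$ by time $t_{j+1}$. Lemma 1 applies to $A_y$, and $\sum_y\mathbb Q^v(A_y)\le\Theta$.

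If $u_i$ is light and $w$ is caught at step $j$, then $A_{w_j}$ occurs. When $w$ is uniform below $v$, the node $w_j$ is uniform among $b^\ell$ nodes. By Lemma 1 and Jensen's inequality, the average of $\mathbb Q_w(A_{w_j})$ is at most
$$2(\Theta b^{-\ell})^{1/2}=2e^{-\varepsilon L/8}.$$

By symmetry, all $w$ are equally likely to be runners, and the law of the fixed data given that $w$ is a runner does not depend on $w$. We may therefore average over $v$ and the data, and sum over $j$ and $i$. The expected number of caught runners below light bases is at most $2me^{-\varepsilon L/8}x\mu^g$.

By (1), the expected number of heavy bases is at most $rT/\Theta\le xTe^{-\varepsilon L/4}$. By (3) and Cauchy–Schwarz,
$$\sum_i\mathbb E_{\mathbb Q}\big[Z_i\mathbf 1[u_i\text{ heavy}]\big]\le C\sqrt T\,e^{-\varepsilon L/8}\,x\mu^g.$$
Since $m$ and $T$ are $O(L)$, the lemma follows. ∎

### 4.4 The survivors restore the infection

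**Lemma 3.** *From a launch position, $\mathbb P(|I_{T+H^2}|\ge M)\ge e^{-CxL^2}$.*

*Proof.* Runners have height $H$. Call a leaf below a runner *prompt* if, for every $i$, the $i$-th edge from the runner to the leaf has passage time at most $i$. This has probability at least $\prod_{i\ge1}(1-e^{-i})>1/2$. By (3) and Lemma 2, the expected number of prompt leaves below uncaught runners is at least $\frac38x\mu^gM$.

Such a leaf becomes infected by time $T+H^2$, unless for some $0\le i<H$ its ancestor $i$ levels below the runner receives a dose by time $T+(i+1)^2$. One such dose affects $b^{H-i}$ leaves. The expected number of leaves lost in this way is at most
$$\sum_{i\ge0}r\big(T+(i+1)^2\big)b^{H-i}\le CrTM\le\tfrac18x\mu^gM,$$
where we used (1) and $\mu^g\ge b^\ell$. The expected number of leaves cured again by time $T+H^2$ is at most $r(T+H^2)\le M$.

Let $X$ count the infected leaves below the $\xi_i$ at time $T+H^2$. We have shown that $\mathbb E_{\mathbb Q}X\ge\frac14x\mu^gM-M\ge2M$. Since $X\le xb^mM$, it follows that $\mathbb Q(X\ge M)\ge1/(xb^m)$. Multiplying by (2) proves the lemma. ∎

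### 4.5 A launch position is always within reach

Here a *subtree* consists of a node and all its descendants.

**Lemma 4.** *Suppose that at least $8rt_{\rm fill}$ disjoint subtrees each contain an infected node. With probability at least $3/4$, one of them is fully infected $t_{\rm fill}$ time units later.*

*Proof.* Without doses, a given subtree fails to fill with probability at most
$$N\,\mathbb P(\Gamma_{2n}>t_{\rm fill})\le N4^ne^{-t_{\rm fill}/2}=1/8.$$
The expected fraction of the subtrees that receive a dose is also at most $1/8$. Apply Markov's inequality to the fraction that suffer either event. ∎

**Lemma 5.** *There is $T_1=O(n^2)$ such that, from any state with at least $M/2$ infected nodes,*
$$\mathbb P\big(|I_t|\ge M\text{ for some }t\in[1,T_1]\big)\ge\exp\big(-C(xL^2+\ln^2n)\big).$$

*Proof.* Let $h=H-d_1-2$ and $d=n-h=O(L+\ln n)$. A subtree of height $h$ has fewer than $2b^h$ nodes. If no node of height above $h$ is infected, the infection therefore meets at least $M/(4b^h)\ge b^{d_1}$ such subtrees, and Lemma 4 applies. In either case, with probability at least $3/4$, some node $u$ of depth at most $d$ is infected at time $0$ or at time $t_{\rm fill}$.

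At that time, consider the $b^{d_1}$ subtrees rooted at depth $d_1$. Each has at least $M$ nodes. If they all contain an infected node, Lemma 4 finishes the proof.

Otherwise choose a healthy one, with root $z$. Take as bases the $x$ nodes lying $d_2$ levels below $z$. During the next $\delta$ time units, we require the following independent events.

1. No dose arrives, and no arrow goes from a base to one of its children.
2. In the first half of the interval, the at most $2d$ edges from $u$ to $z$ carry arrows in successive windows of length $\delta/(4d)$.
3. In the second half, for $i=1,\dots,d_2$ in turn, all $b^i$ edges entering level $i$ below $z$ carry arrows in a window of length $\delta2^{i-d_2-2}$.

Together these produce a launch position. A window of length $y\le1$ contains an arrow with probability at least $y/2$. So their joint probability is at least
$$e^{-(b+1)x}\Big(\frac{\delta}{8d}\Big)^{2d}\prod_{i=1}^{d_2}\big(\delta2^{i-d_2-3}\big)^{b^i}.$$
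By (1), the negative logarithm of this is $O(xL+d(L+\ln d))=O(xL^2+\ln^2n)$. Now apply Lemma 3. ∎

### 4.6 Combining the steps

*Proof of Theorem 1.* We have $xL^2\le a^2\ln N$. Choose $a$ so small that the probability in Lemma 5 is at least $N^{-\varepsilon/2}$ for large $N$.

Start at a stopping time at which $|I_t|\ge M$. Consider the next $\lfloor M/(8rT_1)\rfloor=N^{1-o(1)}$ intervals of length $T_1$. The probability that more than $M/2$ doses arrive during them is at most $e^{-M/4}$, by the Poisson tail bound. Until that happens, Lemma 5 applies at the start of each interval.

Hence the infection has size at least $M$ again, at least one time unit later, except with probability
$$e^{-M/4}+\big(1-N^{-\varepsilon/2}\big)^{N^{1-o(1)}}\le\tfrac12\exp(-N^{1-\varepsilon}).$$
Iterating from the fully infected state, the expected number of such returns before the first failure is at least $\exp(N^{1-\varepsilon})$. Each takes at least one time unit. ∎

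## 5 Conclusion

On complete trees, and in the range $1\ll D\ll\sqrt{\ln N}$, a late but exact test costs the volume that the fastest lineages could cover during the delay. No graph of the same maximum degree has a larger exponent. Weak Gaussian signals cost at least as much as an additional delay of $\beta^{-1}\ln(1/\kappa)$.

Whether noise costs more than this remains open. Our policy relies on learning eventually about every infection, whereas under noise a dose can erase an outbreak's trail before it has been detected.

## References

1. E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics* 36, 2008.
2. J. D. Biggins. The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability* 8, 1976.
3. L. Devroye. A note on the height of binary search trees. *Journal of the ACM* 33, 1986.
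4. K. Drakopoulos, A. Ozdaglar and J. N. Tsitsiklis. An efficient curing policy for epidemics on graphs. arXiv:1407.2241.
5. K. Drakopoulos, A. Ozdaglar and J. N. Tsitsiklis. When is a network epidemic hard to eliminate? arXiv:1510.06054.
6. J. Hoffmann and C. Caramanis. The cost of uncertainty in curing epidemics. arXiv:1711.00167.
7. J. F. C. Kingman. The first birth problem for an age-dependent branching process. *Annals of Probability* 3, 1975.
8. D. B. Larremore et al. Test sensitivity is secondary to frequency and turnaround time for COVID-19 screening. *Science Advances* 7, 2021.
9. T. Lengauer. Upper and lower bounds on the complexity of the min-cut linear arrangement problem on trees. *SIAM Journal on Algebraic and Discrete Methods* 3, 1982.
10. M. Meister and J. Kleinberg. Containing the spread of a contagion on a tree. arXiv:2210.13247.
11. A. Sridhar, T. Routtenberg and H. V. Poor. Quickest inference of susceptible-infected cascades in sparse networks. arXiv:2302.05418.
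12. Y. Yi, L. Shan, S. Wang, P. E. Paré and K. H. Johansson. Dynamic curing and network design in SIS epidemic processes. arXiv:2211.06028.

## A Complementary results

**Lemma 6.** *Let $S$ be a finite connected set in a tree of maximum degree at most $b+1$. Give the edges independent lengths, and let $\mathcal N(t)$ count the nodes within distance $t$ of $S$. Suppose that either*

*(i) each length is a mean-one exponential, and $\alpha=b-1$; or*

*(ii) each length is a sum of two independent mean-one exponentials, and $\alpha=\sqrt b-1$.*

*Then, for $0\le\eta\le1/(4b^2)$,*
$$\mathbb E\exp\big(\eta e^{-\alpha t}\mathcal N(t)\big)\le\exp\big(2(b+1)\eta|S|\big).$$

*Proof.* Enlarge the tree so that it is $(b+1)$-regular. Each edge is crossed in one or two stages of rate one. Give an edge leaving the current ball the weight $(1+\alpha)^i$ after it has completed $i$ stages. After its last stage it is replaced by $b$ edges of weight one.

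Let $\Psi_t$ be the total weight. An edge of weight $y\le b$ increases $\Psi_t$ by $\alpha y$ at rate one. Also $\Psi_0\le(b+1)|S|$. The ball has $(b-1)\mathcal N(t)+2$ outgoing edges, so $\Psi_t\ge\mathcal N(t)$.

Put $\lambda(t)=\eta(e^{-\alpha t}+e^{-2\alpha t})$. Since $e^z-1\le z+z^2$ on $[0,1]$, the drift of $e^{\lambda\Psi}$, divided by its value, is at most
$$\Psi\,(\lambda'+\alpha\lambda+\alpha^2b\lambda^2)\le\Psi\,\alpha\eta e^{-2\alpha t}(4\alpha b\eta-1)\le0.$$
Thus $\mathbb Ee^{\lambda(t)\Psi_t}\le e^{2\eta\Psi_0}$. ∎

## B A policy achieving the upper bound

We prove Theorem 2. Put $\Delta=b+1$ and $A=\gamma+\varepsilon$. In this appendix $c>c_b$ is defined by $c\ln b=\gamma+\varepsilon/2$. Constants depend only on $b$ and $\varepsilon$.

### B.1 Description of the policy

The policy repeats *attempts* of length $T_2=N+\lceil C(D+1)\ln N\rceil$. We show that an attempt succeeds with probability at least $1/2$ from any state.

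Order the nodes so as to attain $W$. At time $t$ of an attempt, the *zone* consists of the first $\min(\lfloor t\rfloor,N)$ nodes. An *entry* occurs when a zone node is infected from outside the zone, or when an infected node joins the zone.

The infected nodes of the zone are partitioned into *families* of two kinds. A node leaves its family when it is cured. The constants $h_1$ and $h$ below are chosen in Section B.2.

**Guarded families.** Each entry founds a guarded family. Zone nodes infected by its members join it, and it is dissolved at age $1$.

At all times, the policy treats at rate $\rho_1=\Delta(1+e^{\varepsilon D})$ every node within distance $h_1$ of a place where an entry could have occurred in the last time unit. There are at most $2W+1$ such places, and they are known in advance. This *guard* costs at most $Ce^{\varepsilon D}(W+1)$.

**Tracked families.** Consider a tracked family founded at $v$. Suppose that at age $s$ one of its members infects a zone node $w$. If $\operatorname{dist}(v,w)\le cs+h$, then $w$ joins the family. Otherwise $w$ founds a new tracked family, and we call this a *breach*.

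During the ages $[D,D+1]$, the policy *strikes*: it treats every node within distance $R=c(D+1)+h$ of $v$ at rate
$$\rho_2=2\Delta+h+\ln V.$$
Here $V=3b^R$ bounds the size of that ball. A strike costs at most $C(D+1)b^{cD}$. The family is dissolved at age $D+1$.

When a family of either kind is dissolved, each remaining member founds a tracked family. The *children* of a family are the families created by its breaches and by its dissolution.

The policy can be implemented with delay $D$, because a strike starts $D$ time units after the birth that triggers it. The source of an infection is not observed, so the policy attributes it to a uniformly chosen infected neighbor. This gives the same joint law as the true attribution.

Overlapping treatments add up. If their total would exceed $r$, the policy stops treating until the attempt ends. We analyze the policy without this cutoff, and show that the cutoff is unlikely to be reached.

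### B.2 Families have few children

Number the families in order of birth. Give family $i$ its own independent source $\omega_i$ of arrows and cure marks. Its members transmit along these arrows, and the marks realize the guard around its founder or its own strike. A further independent source $\omega_0$ drives transmission from outside the zone and all remaining curing.

This construction has the correct transition rates. The kind, place and birth time of family $i$ are determined by $\omega_0,\dots,\omega_{i-1}$. We bound its number of children by a variable $X_i$ that depends only on these data and on $\omega_i$.

**Lemma 7.** *For a suitable constant $h_1$, a guarded family has members at age $1$ with probability at most $Ce^{-2AD}$. For every sufficiently small constant $\nu>0$, it satisfies $\mathbb Ee^{4\nu X_i}\le e^\zeta$, where $\zeta=Ce^{-AD}$.*

*Proof.* Run an epidemic from the founder using only $\omega_i$. It contains the family. Let $X_i$ be its size at age $1$.

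Cases of generation at most $h_1$ lie inside the guard. They transmit at rate at most $\Delta$ and are cured at rate $\rho_1$. The expected number of cases of generation $h_1+1$ is therefore at most $(\Delta/\rho_1)^{h_1}$. The expected number of earlier-generation cases alive at age $1$ is at most $e^{\Delta-\rho_1}$. For $h_1\ge2A/\varepsilon$ this gives
$$\mathbb P(X_i>0)\le e^{-\varepsilon h_1D}+\exp(-\Delta e^{\varepsilon D})\le Ce^{-2AD}.$$

Moreover, $X_i$ is dominated by a Yule process of rate $\Delta$ at time $1$, which is geometric. So $\mathbb Ee^{8\nu X_i}\le C$ for small $\nu$. By Cauchy–Schwarz, $\mathbb Ee^{4\nu X_i}\le1+C\,\mathbb P(X_i>0)^{1/2}$. ∎

**Lemma 8.** *The constants $\nu$ and $h$ can be chosen so that every tracked family satisfies $\mathbb Ee^{4\nu X_i}\le e^\nu$.*

*Proof.* We take $X_i=X'+X''$, where $X'$ bounds the breaches and $X''$ bounds the members left at dissolution.

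*Breaches.* Grow a set $\mathcal C$ from the founder $v$ along the arrows of $\omega_i$, without any curing. Reject an arrow at age $s$ if its head is farther than $cs+h$ from $v$, and let $X'$ count the rejections. The family stays inside $\mathcal C$, and every breach is a rejection.

Let $\theta=\ln(c_b/b)>0$. The definition of $c_b$ gives $be^\theta-1=\theta c_b$. For $u\in\mathcal C$, put
$$y(u)=e^{\theta(\operatorname{dist}(v,u)-cs-h)}\le1.$$
Let $\Phi$ be the sum of $y(u)$ over all edges $(u,w)$ leaving $\mathcal C$. Initially $\Phi\le\Delta e^{-\theta h}$, and between arrows $\Phi$ decays exponentially at rate $\theta c$.

An accepted arrow from $u$ removes one outgoing edge and adds at most $b$. It therefore raises $\Phi$ by at most $(be^\theta-1)y(u)=\theta c_by(u)$. A rejection requires $y(u)>e^{-\theta}$, so rejections occur at rate at most $e^\theta\Phi$.

Let $X'_s$ count the rejections up to age $s$. By convexity, the drift of $\exp(\lambda_1\Phi+\lambda_2X'_s)$, divided by its value, is at most
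$$\Phi\left(-\lambda_1\theta c+e^{\lambda_1\theta c_b}-1+(e^{\lambda_2}-1)e^\theta\right).$$
Since $c>c_b$, this is nonpositive for suitable small $\lambda_1,\lambda_2>0$ that do not depend on $h$. Hence
$$\mathbb Ee^{\lambda_2X'}\le\exp(\lambda_1\Delta e^{-\theta h}).$$

*Dissolution.* At age $D$, infect the whole ball of radius $R$, and run the epidemic within that ball using $\omega_i$. It contains the family. Its size $G_s$ increases at rate at most $\Delta G_s$ and decreases at rate $\rho_2G_s$. Let $X''=G_{D+1}$.

Put $z(s)=e^{-(\rho_2-2\Delta)(D+1-s)}\le1$. The drift of $(1+z)^{G_s}$, divided by its value, is at most
$$\frac{G_sz}{1+z}\big((\rho_2-2\Delta)+\Delta(1+z)-\rho_2\big)\le0.$$
Hence $\mathbb E2^{X''}\le\exp(Vz(D))=\exp(e^{-h})$.

Choose $\nu$ as in Lemma 7, with $8\nu\le\min(\lambda_2,\ln2)$. Then take $h$ so large that both bounds are at most $e^\nu$, and apply Cauchy–Schwarz. ∎

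### B.3 Combining the results over time

Fix $t$. Give a time $s\le t$ the weight $2^{-(t-s)/(D+1)}$, and give later times weight zero. Let $\varphi_i$ be the weight of the birth time of family $i$, and let $F(t)$ be the sum of $\varphi_i$ over tracked families.

Let $F_0(t)$ be the total weight of the *opportunities for entry*. These are the times $1,\dots,N$ and the times of the arrows of $\omega_0$ that point into the zone from outside. Those arrows form a Poisson process on $[0,N]$ of intensity at most $W$.

**Lemma 9.** *For every $t$,*
$$\ln\mathbb Ee^{\nu F(t)}\le C(W+1)(D+1)e^{-AD}\,2^{-\max(t-N,0)/(D+1)}.$$

*Proof.* Restrict all sums to the first $j$ families, and write $F_j$ for the restricted value of $F(t)$. Every tracked family is a child, born at most $D+1$ time units after its parent. Hence $F_j\le2\sum_i\varphi_iX_i$.

By Lemmas 7 and 8 and Jensen's inequality, the mean of $e^{4\nu\varphi_iX_i}$ given $\omega_0,\dots,\omega_{i-1}$ is at most $e^{\zeta\varphi_i}$ for a guarded family, and at most $e^{\nu\varphi_i}$ for a tracked one. The guarded families have total weight at most $F_0(t)$. Therefore
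$$\mathbb E\Big[\exp\Big(4\nu\sum_i\varphi_iX_i-\nu F_j-\zeta F_0(t)\Big)\,\Big|\,\omega_0\Big]\le1.$$
The exponent is at least $\nu F_j-\zeta F_0(t)$. Letting $j\to\infty$ gives $\mathbb Ee^{\nu F(t)}\le\mathbb Ee^{\zeta F_0(t)}$.

Since $\zeta\le C$, the exponential formula for Poisson processes gives $\ln\mathbb Ee^{\zeta F_0(t)}\le C\zeta\,\mathbb EF_0(t)$. Summing the weights proves the lemma. ∎

*Proof of Theorem 2.* At time $T_2$ the zone is the whole graph and no guarded family remains. Any infected node then belongs to a tracked family of age at most $D+1$, which forces $F(T_2)\ge1/2$. By Lemma 9 and $W\le\Delta N$, this has probability at most $1/4$ when the constant in $T_2$ is large.

By Lemma 9, Markov's inequality and a union bound, with probability at least $3/4$ every integer $i\le T_2$ satisfies
$$F(i)\le C\big((W+1)(D+1)e^{-AD}+\ln(4T_2)\big).$$
At most $4F(\lceil t-D\rceil)$ strikes are in progress at time $t$. Each costs at most $C(D+1)e^{(\gamma+\varepsilon/2)D}$, so together they cost at most $C(W+e^{(\gamma+\varepsilon)D}\ln N)$. Adding the guard gives the stated budget.

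Thus, with probability at least $1/2$, the attempt never reaches the cutoff and cures the graph. The expected curing time is at most $2T_2$. ∎

## C Infrequent but immediate tests

*Proof of Theorem 3.* Use the zone and the independent sources of Appendix B, and start each attempt at a snapshot. At every snapshot, each infected node of the zone founds a family. For one time unit, treat its $h_1$-neighborhood at rate $\Delta(1+e^{\varepsilon P/2})$. Each entry also founds a family, which receives no treatment of its own. Zone nodes join the family that infects them, and all families are dissolved at the next snapshot.

Let $\nu=e^{-(b-1)P}/(32b^2)$. By Lemma 6(i), the size of each family at dissolution is bounded by a variable $X$, depending on its own source, with $\mathbb Ee^{8\nu X}\le C$.

For a treated family, we may set $X=0$ if its own epidemic is extinct at age $1$. As in Lemma 7, a suitable constant $h_1$ gives $\mathbb P(X>0)\le Ce^{-2bP}$. For large $P$, Cauchy–Schwarz then gives
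$$\mathbb Ee^{4\nu X}\le1+Ce^{-bP}\le e^\nu.$$

Let $S_i$ count the infected zone nodes at snapshot $i$, so that $S_0=0$. The number of opportunities for entry in one period is dominated by $P+1$ plus a Poisson variable of mean $WP$. Since $W=O(\ln N)$,
$$\mathbb E\big[e^{4\nu S_{i+1}}\mid\text{past}\big]\le\exp(\nu S_i+CP\ln N).$$
Jensen's inequality and induction give $\ln\mathbb Ee^{4\nu S_i}\le CP\ln N$ for all $i$.

After time $N$ there are no entries, and $\mathbb E[S_{i+1}\mid\text{past}]\le S_i/4$. So an attempt lasting $N+O(P\ln N)$ time units cures the tree with probability at least $3/4$.

The attempt contains $O(N)$ snapshots. With probability at least $3/4$, all of them satisfy $S_i\le CP\ln N/\nu$. In that case the budget used is at most
$$Ce^{\varepsilon P/2}\max_iS_i\le Ce^{(b-1+\varepsilon)P}\ln N.$$
Imposing the cutoff and repeating attempts completes the proof. ∎
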